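# Predicting typical moving averages of high order: the exact Bayes risk and an efficient predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of a moving average $y_t=\sum_{k=0}^q a_k\epsilon_{t-k}$ of large order $q$ from $p$ lagged values. The innovations are i.i.d. with an arbitrary law of mean zero and variance one. For most coefficient vectors, we show that the ratio of the Bayes risk to the risk of the best linear predictor converges to the entropy power of the innovations whenever $p/q\to\infty$. If $p/q\to0$ and the innovations have finite entropy, the ratio converges to one. We also construct a predictor that comes within any fixed tolerance of the Bayes risk, using $O(q)$ lags and a bounded number of linear solves. Consequently, the predictive distribution is asymptotically Gaussian with a nonrandom variance. The proof combines a state evolution theorem for random Toeplitz designs with a determinant inequality that follows from stationarity.

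*Key words and phrases.* Bayes predictor, best linear predictor, entropy power, Kolmogorov–Szegő formula, non-Gaussian time series, expectation propagation.

## 1. Introduction

Linear predictors are often nearly optimal in high dimensions. Building on Hall and Li (1993), Steinberger and Leeb (2019) show this for regression on $p$ linear functions of $d$ independent variables, for most orientations of the design, when $p/\log d$ is small. In their Remark 7.3 they ask whether the same is true for time series. Their answer rotates the innovations by a generic orthogonal matrix and allows only a sublogarithmic number of lags. For a stationary series, the natural counterpart of a generic orientation is a generic filter, and a forecaster may use the whole past. We treat this problem here.

The best predictor of a non-Gaussian linear process is in general nonlinear and complicated. See Shepp, Slepian and Wyner (1980) and Rosenblatt (2000), and see Breidt and Hsu (2005) for Monte Carlo methods. Kanter (1979) proved that the entropy of the innovations limits the gain over linear prediction. He also pointed out that no efficiently computable predictor had been shown to beat the linear one on any general class of stationary processes. Equality in entropy bounds of this kind requires Gaussian prediction errors (Fang et al., 2019). Ma et al. (2024) prove conditional Gaussianity for a different, nonstationary scheme, the iterated Hadamard transform.

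We show that Kanter's lower bound is the actual value of the Bayes risk for most filters of high order, and that this value can be reached in polynomial time. Both statements hold for every innovation law with finite variance, including discrete and multimodal laws.

Our predictor is a version of expectation propagation (Minka, 2001), in the form developed by Ma and Ping (2017) and Rangan, Schniter and Fletcher (2019). Such iterations are analyzed by state evolution. This is available for designs with independent entries (Bayati and Montanari, 2011), for rotationally invariant designs, and for designs with random signs (Dudeja, Lu and Sen, 2023). A Toeplitz design has none of these properties, and we prove the result that we need. We then compare a precision profile with its own shift. This idea comes from the theory of spatial coupling; see Kudekar, Richardson and Urbanke (2011), Donoho, Javanmard and Montanari (2013) and Yedla et al. (2014). There the coupling is engineered, whereas here it is supplied by stationarity.

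Section 2 gives an overview and Section 3 states the results. Section 4 defines the predictor and outlines the argument. Section 5 contains additional remarks. Proofs are in the Appendix.

## 2. Overview

Consider the model
$$
y_t=\sum_{k=0}^q a_k\epsilon_{t-k},\qquad t\in\mathbb Z, \tag{1}
$$
where the $\epsilon_t$ are i.i.d. with mean zero and variance one. For $1\le p\le\infty$, let $\mathcal R_N(p)$ and $\mathcal R_L(p)$ be the mean squared errors of the Bayes predictor and of the best linear predictor of $y_0$ given $y_{-1},\dots,y_{-p}$. Put $\hat a(\theta)=\sum_k a_ke^{ik\theta}$, and write $\int$ without limits for the average over $\theta\in[-\pi,\pi]$. The Kolmogorov–Szegő formula states that
$$
\mathcal R_L(\infty)=\exp\int\log|\hat a|^2 .
$$

Let $h$ denote differential entropy, with $h=-\infty$ for laws without a density. The entropy power of the innovations is
$$
\mathcal N(\epsilon)=\frac{e^{2h(\epsilon_0)}}{2\pi e}\in[0,1].
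$$
The bound of Kanter (1979) and Shepp, Slepian and Wyner (1980) is
$$
h(y_0\mid y_{-1},y_{-2},\dots)\ge h(\epsilon_0)+\tfrac12\log\mathcal R_L(\infty),
\qquad
\mathcal R_N(\infty)\ge\mathcal N(\epsilon)\,\mathcal R_L(\infty). \tag{2}
$$
The first inequality also follows from Szegő's theorem and the inequality $h(T\epsilon)\ge nh(\epsilon_0)+\frac12\log\det TT^\top$ of Zamir and Feder (1993), where $T$ has $n$ rows. It implies the second.

Thus $\mathcal R_N(\infty)/\mathcal R_L(\infty)$ lies between $\mathcal N(\epsilon)$ and $1$. The two familiar cases give the upper value.

**Example 2.1.** If $\sum_ka_kz^k$ has no zeros in the closed unit disk, the past innovations are linear functions of the past observations. The ratio is then one for every innovation law.

**Example 2.2.** If the innovations are Gaussian, the ratio is one for every filter.

We measure sets of filters by $\nu_q=N(0,I_{q+1}/(q+1))$. The risk ratio does not change when $a$ is rescaled, so for statements about the ratio $\nu_q$ may be replaced by the uniform distribution on the sphere. Our results imply that, in $\nu_q$-probability as $q\to\infty$,
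$$
\frac{\mathcal R_N(p)}{\mathcal R_L(p)}\longrightarrow
\begin{cases}
\mathcal N(\epsilon),& p/q\to\infty,\\[2pt]
1,& p/q\to0\ \text{ and }\ h(\epsilon_0)>-\infty .
\end{cases} \tag{3}
$$
The first limit is $6/(\pi e)\approx0.70$ for uniform innovations, $e/\pi\approx0.87$ for Laplace innovations, and $e/(2\pi)\approx0.43$ for centered exponential innovations.

Near optimality of linear prediction therefore holds for all $p=o(q)$. With a long past, the typical loss from linear prediction is the largest that (2) allows.

## 3. Main results

Throughout, $\gamma$ is Euler's constant, and $\mathbb E$ denotes expectation with the filter $a$ held fixed. An *innovation law* is any law with mean zero and variance one.

**Theorem 3.1.**

(i) *There are Borel sets $\mathbb U_q\subseteq\mathbb R^{q+1}$ with $\nu_q(\mathbb U_q)\to1$, not depending on the innovation law, with the following property. For every innovation law and every sequence $p=p(q)\le\infty$ with $p/q\to\infty$,*
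$$
\sup_{a\in\mathbb U_q}\Big(\big|\mathcal R_L(p)-e^{-\gamma}\big|+\big|\mathcal R_N(p)-e^{-\gamma}\mathcal N(\epsilon)\big|\Big)\longrightarrow0 .
$$

(ii) *If $h(\epsilon_0)>-\infty$ and $p/q\to0$, then $\mathcal R_N(p)$ and $\mathcal R_L(p)$ both converge to one in $\nu_q$-probability.*

Even with finitely many lags, the Bayes predictor is an integral in dimension of order $q$, against a measure that need not be log-concave. The next result shows that this integral need not be computed.

**Theorem 3.2.** *Fix an innovation law and $\tau>0$. There are positive constants $\kappa,K,L,k_0$, not depending on $q$, for which the randomized predictor $\hat y_0$ of Section 4 has the following properties for large $q$.*

(i) *It uses only the values $y_{-j}$ with $\kappa q<j\le(K+1)q$. It consists of $k_0+2$ linear solves of dimension $O(q)$, a bounded number of matrix products of that dimension, and $O(q)$ evaluations of scalar functions. Its tuning constants depend on $q$, $\tau$ and the innovation law, but not on $a$ or on the data. Given these constants, its cost is $O(q^3)$.*

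(ii) *As $q\to\infty$,*
$$
\nu_q\Big\{a:\ \mathbb E(y_0-\hat y_0)^2\le e^{-\gamma}\mathcal N(\epsilon)+\tau\Big\}\longrightarrow1 .
$$

(iii) *For every $a$, if the same predictor is applied to a process $y^*$ that is jointly stationary with $y$, its root mean squared error changes by at most $L\{\mathbb E(y_0-y_0^*)^2\}^{1/2}$.*

Part (iii) means that the filter, the innovation law and the model (1) itself need to be correct only to a fixed accuracy, which does not shrink with $q$.

**Corollary 3.3.** *Suppose that $h(\epsilon_0)>-\infty$, and set $v=e^{-\gamma}\mathcal N(\epsilon)$. With $\nu_q$-probability tending to one, the predictor of Theorem 3.2 satisfies*
$$
\mathbb E\,\mathrm{KL}\Big(\mathcal L(y_0\mid y_{-1},y_{-2},\dots)\ \Big\|\ N(\hat y_0,v)\Big)\le\tau/v .
$$

By Pinsker's inequality, Gaussian prediction intervals with center $\hat y_0$ and variance $v$ thus have nearly correct coverage conditionally on the entire past. They are shorter than the usual linear intervals by the factor $\mathcal N(\epsilon)^{1/2}$.

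**Remark 3.4** (Size of the exceptional set). By Theorem 3.2(iii), the predictor built for a good filter also works for all filters within a small fixed distance of it. The good filters have measure at least $1/2$ for large $q$. Gaussian concentration therefore gives, for each $\tau>0$, constants $c,K'>0$ such that $\mathcal R_N(p)\le e^{-\gamma}\mathcal N(\epsilon)+\tau$ for all $p\ge K'q$, outside a set of $\nu_q$-measure at most $e^{-cq}$, when $q$ is large.

**Remark 3.5** (Longer horizons). The predictor ignores the most recent $\kappa q$ observations. Hence Theorem 3.1(i) also holds for prediction $o(q)$ steps ahead.

## 4. The predictor and an outline of the proof

The construction has small parameters $\eta,\omega,\delta,\kappa,\vartheta>0$ and large integer parameters $k_0,K$. They are chosen in the Appendix, independently of $q$.

*A scalar problem.* Smooth the innovations by setting $\zeta_t=(\epsilon_t+\eta G_t)/\sqrt{1+\eta^2}$. Here $G$ and the $G_t$ are independent standard normal variables. For $s\ge0$ define
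$$
\operatorname{mmse}(s)=\mathbb E\operatorname{Var}\big(\zeta_0\mid s\zeta_0+\sqrt s\,G\big),\qquad
\alpha(s)=\frac1{\operatorname{mmse}(s)}-s .
$$
A Gaussian prior with precision $\alpha(s)$ would give the same error at signal-to-noise ratio $s$. The function $\alpha$ increases from $1$ to a finite limit $J$. Put $\alpha_\omega=\max(1,\alpha-\omega)$.

*A Gaussian working model.* Let $A$ be the operator on $\ell^2(\mathbb Z)$ with entries $A_{tj}=a_{t-j}$, where $a_k=0$ for $k\notin\{0,\dots,q\}$. For an interval $W$ of integers, let $\Pi_W$ be the coordinate projection, and set $T=\Pi_WA$. A *profile* is a nonrandom sequence $\lambda\in[1,J]^{\mathbb Z}$. Set $D=\operatorname{diag}(1/\lambda_j)$ and
$$
C=(D^{-1}+T^\top T/\delta)^{-1},\qquad S_j=\frac1{C_{jj}}-\lambda_j,\qquad V_t=\delta+(ACA^\top)_{tt}\quad(t\notin W). \tag{4}
$$
Suppose that the innovations were independent $N(0,1/\lambda_j)$ variables, and that the output were observed on $W$ with noise variance $\delta$. Then $C$ would be the posterior covariance, $S_j$ the precision that the data add to coordinate $j$, and $V_t$ the prediction variance at time $t$.

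Write $\mathcal E$ for expectation over all randomness, including $a\sim\nu_q$. Put $s_j(\lambda,W)=\mathcal ES_j$ and $v_t(\lambda,W)=\mathcal EV_t$. Define profiles recursively by
$$
\lambda^0_j=1,\qquad s^k_j=s_j(\lambda^k,W),\qquad\lambda_j^{k+1}=\alpha_\omega(s_j^k). \tag{5}
$$

*The iteration.* Take $W=[-Kq,0)$, and index vectors and matrices by the integers in $[-(K+1)q,q]$. From $(y_t)_{t\in W}$ and simulated Gaussian variables we can form
$$
Y=T\zeta+\sqrt\delta\,N,
$$
where $N$ is standard normal. Let
$$
D_k=\operatorname{diag}(1/\lambda_j^k),\quad \bar S_k=\operatorname{diag}(s_j^k),\quad \Omega_k=I+D_k\bar S_k,\quad H_k=T^\top(TD_kT^\top+\delta I)^{-1}.
$$
Starting from $x^0=0$, compute for $k<k_0$
$$
z^k=\bar S_kx^k+\Omega_kH_k(Y-Tx^k),\qquad x_j^{k+1}=f_{s_j^k}(z_j^k). \tag{6}
$$
The scalar functions $f_s$ are given in Lemma A.2. Then set
$$
\hat x=x^{k_0}+D_{k_0}H_{k_0}(Y-Tx^{k_0}).
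$$

Let $b=\lfloor\kappa q\rfloor$, and let $A_b$ consist of the rows $b\le t<2b$ of $A$. Put $\bar A=(I+\vartheta A_bA_b^\top)^{-1}A_b$. Draw $t$ uniformly from $[b,2b)$ and predict $y_t$ by $(\bar A\hat x)_t$. Shifting time by $t$ gives the predictor $\hat y_0$.

*Outline of the proof.* We first show that the error $\zeta-x^k$ has approximately the covariance $D_k$. The risk of the predictor is then approximately the prediction variance in the working model.

To evaluate this variance, take $W=(-\infty,0)$. The profiles decrease in $j$, from about $J$ in the remote past to $1$ at the present. By stationarity, one additional observation has the same effect as a shift of the profile. Comparing determinants before and after the shift gives, approximately,
$$
\log\frac{V_0}{\mathcal R_L(\infty)}\le-\sum_jC_{jj}(\lambda_j-\lambda_{j+1}).
$$
Near a fixed point of (5), we have $\lambda_j\approx\alpha(s_j)$ and $C_{jj}\approx\operatorname{mmse}(s_j)$. For a random filter the profile has no jumps. The sum is therefore a Riemann sum for
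$$
\int_0^\infty\operatorname{mmse}(s)\,d\alpha(s)=-\log\mathcal N(\zeta).
$$
The shape of the profile drops out, so the fixed point never has to be found. The resulting upper bound meets the lower bound (2).

## 5. Additional remarks

**Remark 5.1.** A causal filter with a causal stable inverse changes neither the $\sigma$-field generated by the past nor the ratio $\mathcal R_N(\infty)/\mathcal R_L(\infty)$. For $p=\infty$, the first limit in (3) therefore holds uniformly over all such additional filters.

**Remark 5.2.** We do not determine the limit when $p/q$ tends to a positive constant. We also do not quantify how the constants depend on $\tau$, or study estimation of $a$ and of the innovation law. Example 2.1 shows that an exceptional set of filters cannot be avoided.

## Appendix: Proofs for Section 3

### A.1. Auxiliary results

We write $W_2$ for the quadratic Wasserstein distance. We use two elementary facts.

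First, $h(X+\eta G)\downarrow h(X)$ as $\eta\downarrow0$ whenever $X$ has finite variance. This follows from monotonicity and the lower semicontinuity of relative entropy. In particular, $\mathcal N(\zeta)\to\mathcal N(\epsilon)$ as $\eta\to0$.

Second, under $\nu_q$ and for almost every $(\theta,\theta')$, the pair $(\hat a(\theta),\hat a(\theta'))$ converges in law to two independent standard complex normal variables. The real or the imaginary part of $\hat a(\theta)$ has variance at least $1/2$, so $\log|\hat a(\theta)|^2$ has uniformly bounded fourth moments. A standard exponential variable has logarithmic mean $-\gamma$. Hence
$$
\mathcal R_L(\infty)\to e^{-\gamma}\quad\text{in $\nu_q$-probability.} \tag{7}
$$
Similarly, letting first $q\to\infty$ and then $\delta\to0$,
$$
\mathcal E\int\log(|\hat a|^2+\delta J)\to-\gamma,\qquad\mathcal E\int\frac{\delta}{|\hat a|^2+\delta}\to0. \tag{8}
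$$

**Lemma A.1.** *The function $\alpha$ is continuous and nondecreasing, $\alpha(0)=1$, and $J=\alpha(\infty)<\infty$. Define the nonincreasing function $\beta$ on $(0,1]$ by $\beta(\operatorname{mmse}(s))=\alpha(s)$. Then*
$$
\int_0^1(\beta(u)-1)\,du=-\log\mathcal N(\zeta).
$$

*Proof.* Write $z=s\zeta_0+\sqrt sG$. By Guo, Shamai and Verdú (2005) and Guo et al. (2011), mmse is continuous on $[0,\infty)$, and for $s>0$
$$
\int_0^s\operatorname{mmse}(r)\,dr=2I(\zeta_0;z)=\log\big(s\,\mathcal N(\zeta_0+s^{-1/2}G)\big),\qquad
\operatorname{mmse}'(s)=-\mathbb E\big[\operatorname{Var}(\zeta_0\mid z)^2\big].
$$
Jensen's inequality gives $\operatorname{mmse}'\le-\operatorname{mmse}^2$, that is, $\alpha'\ge0$. Conditioning also on $\epsilon_0$ gives $\operatorname{mmse}(s)\ge1/(s+1+\eta^{-2})$, so $J\le1+\eta^{-2}$.

After substitution and integration by parts, the integral in the lemma equals $\int_0^\infty\operatorname{mmse}\,d\alpha$. Finally,
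$$
\int_0^s\operatorname{mmse}\,d\alpha=\log(s+\alpha(s))-\log\big(s\,\mathcal N(\zeta_0+s^{-1/2}G)\big)\longrightarrow-\log\mathcal N(\zeta).\qquad\square
$$

**Lemma A.2.** *Fix $\eta,\omega,\delta$. There are $L_0<\infty$ and $\varrho_0>0$ with the following property. Let $\tilde\zeta_0$ have mean zero and variance one, with $W_2(\tilde\zeta_0,\zeta_0)\le\varrho_0$. For each $s\in[0,1/\delta]$ there is a smooth function $f_s$ with $|f_s'|,|f_s''|\le L_0$ such that, for $\tilde z=s\tilde\zeta_0+\sqrt sG$,*
$$
\mathbb Ef_s(\tilde z)=0,\qquad\mathbb Ef_s'(\tilde z)=0,\qquad\mathbb E\big(\tilde\zeta_0-f_s(\tilde z)\big)^2=1/\alpha_\omega(s). \tag{9}
$$

*Proof.* If $\alpha_\omega(s)=1$, take $f_s=0$. It remains to treat the compact set $\mathcal S=\{s\le1/\delta:\alpha(s)\ge1+\omega\}$, which does not contain $0$.

Fix $s\in\mathcal S$ and put $z=s\zeta_0+\sqrt sG$. Define
$$
f^*(z)=\frac1{\alpha(s)}\left(\frac{\mathbb E[\zeta_0\mid z]}{\operatorname{mmse}(s)}-z\right).
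$$
Since $\zeta_0-\mathbb E[\zeta_0\mid z]$ is orthogonal to $z$, we have $\mathbb E\{G\,\mathbb E[\zeta_0\mid z]\}=\sqrt s\operatorname{mmse}(s)$. It follows that
$$
\mathbb Ef^*(z)=0,\qquad\mathbb E[Gf^*(z)]=0,\qquad\mathbb E(\zeta_0-f^*(z))^2=1/\alpha(s)<1/\alpha_\omega(s).
$$
Approximate $f^*$ in $L^2(\mathcal L(z))$ by $u\in C_c^\infty(\mathbb R)$. Then $\mathbb Eu(z)$ and $\mathbb Eu'(z)=\mathbb E[Gu(z)]/\sqrt s$ are small.

For $(s',\tilde\zeta_0)$ near $(s,\zeta_0)$, put $\tilde z=s'\tilde\zeta_0+\sqrt{s'}G$. The function $x\mapsto u(x)-\mathbb Eu(\tilde z)-x\,\mathbb Eu'(\tilde z)$ satisfies the first two conditions in (9). By continuity, its risk is below $1/\alpha_\omega(s')$. The zero function has risk one, so multiplication by a suitable number in $[0,1]$ gives the third condition. Finitely many such neighborhoods cover $\mathcal S$. $\square$

We next record some moment bounds for Toeplitz matrices. The counting is of the kind used by Bryc, Dembo and Jiang (2006). A *word* of length $m$ is a product
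$$
X=\Delta_0A^{(1)}\Delta_1\cdots A^{(m)}\Delta_m,
$$
where each $A^{(r)}$ is $A$ or $A^\top$, and the $\Delta_r$ are nonrandom diagonal operators with entries $\Delta_r(j)\in[-1,1]$. Its entries are
$$
X_{jl}=\sum_{i\in\{0,\dots,q\}^m}a_{i_1}\cdots a_{i_m}\ \mathbf 1\{L_m(i)=l-j\}\prod_{r=0}^m\Delta_r\big(j+L_r(i)\big), \tag{10}
$$
where $L_r(i)=\pm i_1\pm\dots\pm i_r$ and the signs are determined by the word.

By Wick's formula, $\mathcal EX_{jl}$ is a sum over pairings of $\{1,\dots,m\}$. Each pairing contributes the average of the nonrandom factor in (10), taken over those $i$ whose paired coordinates agree. On this set of indices, a linear form that does not vanish identically takes any given value with frequency at most $1/(q+1)$. Consequently,
$$
|\mathcal EX_{jj}|\le(m-1)!!,\qquad|\mathcal EX_{jl}|\le c_m/q\quad(l\ne j),\qquad\mathcal E(X_{jl}-\mathcal EX_{jl})^2\le c_m/q. \tag{11}
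$$
For the last bound, only pairings that link the two copies of $X_{jl}$ contribute. Under such a pairing, $L_m$ does not vanish identically.

Let $0\le D\le I$ be nonrandom and diagonal, and let $\Theta$ be $TDT^\top$ or $D^{1/2}T^\top TD^{1/2}$. Let $u$ be a coordinate vector, a column of $T$, or a column of $D^{1/2}A^\top$. By (11), $\mathcal Eu^\top\Theta^ku\le(2k+1)!!\le2^k(k+1)!$. Hence
$$
\mathcal E\,u^\top e^{\Theta/4}u\le4. \tag{12}
$$
Bernstein's weighted approximation theorem gives, for all $c,\tau>0$, a polynomial $\pi$ with
$$
|(x+\delta)^{-1}-\pi(x)|\le\tau e^{cx},\qquad x\ge0. \tag{13}
$$

**Lemma A.3.** *Fix $\delta$ and $J$. Let $U_j$ denote either $S_j$, for $j\in\mathbb Z$, or $V_j$, for $j\notin W$. For every $\tau>0$ there are $K_1,\kappa_1>0$ such that the following hold, uniformly in $q,j,W$ and $\lambda$.*

(i) $\mathcal E|U_j-\mathcal EU_j|\le\tau+K_1/\sqrt q$.

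(ii) *Suppose that, within distance $K_1q$ of $j$, the intervals $W$ and $W'$ coincide and $|\lambda-\lambda'|\le\kappa_1$. Then the values of $\mathcal EU_j$ for $(\lambda,W)$ and $(\lambda',W')$ differ by at most $\tau$.*

(iii) *If $W=(-\infty,0)$ and $\lambda$ is nonincreasing, then $|\mathcal EU_j-\mathcal EU_l|\le\tau$ whenever $|j-l|\le\kappa_1q$.*

*Proof.* Let $T_j$ be the $j$th column of $T$, and let $D^{(j)}$ be $D$ with its $j$th entry set to zero. The Sherman–Morrison formula gives
$$
S_j=T_j^\top(TD^{(j)}T^\top+\delta I)^{-1}T_j. \tag{14}
$$
In particular, $0\le s_j\le1/\delta$. Also,
$$
V_j=\delta+\delta\,u^\top(D^{1/2}T^\top TD^{1/2}+\delta I)^{-1}u,
$$
where $u$ is the $j$th column of $D^{1/2}A^\top$. By (12) and (13), we may replace both inverses by polynomials, with an arbitrarily small error in $L^1(\nu_q)$. It therefore suffices to treat the $(j,j)$ entries of the words
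$$
A^\top\Pi_WA\,(D^{(j)}A^\top\Pi_WA)^k\qquad\text{and}\qquad AD\,(A^\top\Pi_WAD)^kA^\top .
$$
For these, (i) follows from (11). Part (ii) follows from (10), because $|L_r|\le mq$.

For (iii), fix a pairing and consider an interior position $0<r<m$. If $r$ is odd, the coefficients of $L_r$ have an odd sum, so $L_r\not\equiv0$. If $r$ is even and $L_r\equiv0$, the pairing contributes nothing, because $D^{(j)}(j)=0$ in the first word and $j\notin W$ in the second. We may thus assume that no interior form vanishes identically.

The condition $L_m=0$ and the factors $\mathbf 1\{L_r\ne0\}$ coming from $D^{(j)}$ do not depend on $j$. Every remaining factor is a function of $j+L_r$ with values in $[0,1]$ and total variation at most one. Replacing $j$ by $l$ changes such a factor by at most $|j-l|/(q+1)$ on average. This proves (iii). $\square$

### A.2. The prediction variance in the working model

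By (4) and (14), enlarging $W$ or increasing $\lambda$ decreases $C$ and $V_t$, and increases $S_j$.

**Lemma A.4.** *Let $W=(-\infty,0)$. Let $\lambda$ be a nonincreasing profile with $\lambda_j=1$ for $j\ge0$. Then*
$$
\mathcal E\log V_0+\sum_j(\lambda_j-\lambda_{j+1})\,\mathcal EC_{jj}\ \le\ \mathcal E\int\log(|\hat a|^2+\delta J).
$$

*Proof.* For a finite interval $W'$ and any profile $\mu$, let $\Lambda(W',\mu)=\mathcal E\log\det(TDT^\top+\delta I)$. Here $T$ and $D$ are formed from $(W',\mu)$, and the determinant is taken on $\mathbb R^{W'}$. Differentiation gives
$$
\frac{\partial\Lambda(W',\mu)}{\partial\mu_j}=\mathcal EC_{jj}(\mu,W')-\frac1{\mu_j}. \tag{15}
$$
Put $\Lambda_n=\Lambda([-n,0),\lambda)$. By the Schur complement formula and monotonicity in the interval,
$$
\Lambda([-n,1),\lambda)\ge\Lambda_n+\mathcal E\log V_0. \tag{16}
$$

Let $\lambda^+_j=\lambda_{j-1}$, so that $\lambda^+\ge\lambda$. By shift invariance, $\Lambda_{n+1}=\Lambda([-n,1),\lambda^+)$. For every $\mu$ on the segment from $\lambda$ to $\lambda^+$,
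$$
C_{jj}(\mu,[-n,1))\ge C_{jj}(\lambda^+,(-\infty,1))=C_{j-1,j-1}(\lambda,W).
$$
Write $\lambda_*=\lim_{j\to-\infty}\lambda_j$. Integrating (15) along the segment yields
$$
\Lambda_{n+1}\ge\Lambda([-n,1),\lambda)+\sum_j(\lambda_j-\lambda_{j+1})\,\mathcal EC_{jj}-\log\lambda_*. \tag{17}
$$
By (16) and (17), the left side of the asserted inequality is at most $\Lambda_{n+1}-\Lambda_n+\log\lambda_*$ for every $n$. It is therefore at most $\limsup_n\Lambda_n/n+\log\lambda_*$.

Comparison with the constant profile $\lambda_*$, again by (15), gives
$$
\Lambda_n\le\Lambda([-n,0),\lambda_*)+\sum_{j=-n-q}^{-1}\log(\lambda_*/\lambda_j).
$$
The sum is $o(n)$. By Szegő's theorem and dominated convergence, $\Lambda([-n,0),\lambda_*)/n$ tends to $\mathcal E\int\log(|\hat a|^2/\lambda_*+\delta)$. Since $\lambda_*\le J$, the lemma follows. $\square$

**Proposition A.5.** *For all $\eta,\omega>0$ there are $\delta>0$, $\kappa\in(0,1/2)$ and integers $k_0,K$ such that, for all large $q$, the recursion (5) with $W=[-Kq,0)$ satisfies*
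$$
\max_{0\le t\le2\kappa q}v_t(\lambda^{k_0},W)\le e^{-\gamma+7\omega}\,\mathcal N(\zeta)+2\omega .
$$

*Proof.* We first run (5) with $W=(-\infty,0)$. By monotonicity, $\lambda^k_j$ is nondecreasing in $k$. It equals one for $j\ge0$, since $T_j=0$ there. It is nonincreasing in $j$, by induction: for a nonincreasing profile $\lambda$,
$$
s_{j-1}(\lambda,(-\infty,0))=s_j(\lambda^+,(-\infty,1))\ge s_j(\lambda,(-\infty,0)).
$$

*Step 1: the remote past.* For the interval $\mathbb Z$ and the profile $1$, we have $C_{jj}=\int\delta/(|\hat a|^2+\delta)$. Jensen's inequality gives $s_j(1,\mathbb Z)\ge1/\mathcal EC_{jj}-1$. By (8), we can fix $\delta$ such that, for large $q$,
$$
\alpha\big(s_j(1,\mathbb Z)-1\big)\ge J-\omega,\qquad\mathcal E\int\log(|\hat a|^2+\delta J)\le-\gamma+\omega .
$$
Lemma A.3(ii) then gives $K_0$ such that $\lambda_j^k\ge J-2\omega$ for all $k\ge1$ and $j\le-K_0q$.

*Step 2: an approximate fixed point.* The function $\alpha$ is uniformly continuous. By Lemma A.3(iii), there is therefore $\kappa_0>0$ such that
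$$
|\lambda_j^k-\lambda_l^k|\le\omega\qquad\text{for all $k$, whenever }|j-l|\le\kappa_0q. \tag{18}
$$
Choose a $\kappa_0q$-net of $[-K_0q,0]$ whose size is bounded in $q$. At each point of the net, the increments $\lambda_j^{k+1}-\lambda_j^k$ are nonnegative and sum to at most $J$. Hence there is $k_0$, independent of $q$, such that for some $1\le k\le k_0$ all increments on the net are at most $\omega$. By (18) and Step 1, they are then at most $3\omega$ everywhere. For this $k$, write $\lambda=\lambda^k$ and $s_j=s_j^k$. We have
$$
\alpha(s_j)\le\lambda_j+4\omega,\qquad\lambda_j\le\alpha(s_j),\qquad\lambda_j-\lambda_{j+1}\le\omega. \tag{19}
$$

*Step 3: the Riemann sum.* By Jensen's inequality and (19),
$$
\mathcal EC_{jj}\ge1/(\lambda_j+s_j)\ge\operatorname{mmse}(s_j).
$$
Fix $u\in(0,1)$. If $\lambda_j<\beta(u)-4\omega$, then $\alpha(s_j)<\beta(u)$, so $\operatorname{mmse}(s_j)>u$. The profile descends from at least $J-2\omega$ to $1$ in steps of size at most $\omega$. The steps $\lambda_j-\lambda_{j+1}$ at these indices $j$ therefore sum to at least $\beta(u)-1-5\omega$. Integrating over $u$ and using Lemma A.1, we obtain
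$$
\sum_j(\lambda_j-\lambda_{j+1})\,\mathcal EC_{jj}\ge-\log\mathcal N(\zeta)-5\omega .
$$
Lemma A.4 now gives $\mathcal E\log V_0\le-\gamma+\log\mathcal N(\zeta)+6\omega$. Since $V_0\ge\delta$, Lemma A.3(i) shows that $\log\mathcal EV_0-\mathcal E\log V_0\to0$. As $\lambda^{k_0}\ge\lambda^k$, we conclude that, for large $q$,
$$
v_0(\lambda^{k_0},(-\infty,0))\le e^{-\gamma+7\omega}\mathcal N(\zeta).
$$

*Step 4: finitely many lags.* By Lemma A.3(iii), replacing $v_0$ by $v_t$ with $0\le t\le2\kappa q$ costs at most $\omega$, if $\kappa$ is small.

Now compare the recursions (5) for $(-\infty,0)$ and $[-Kq,0)$. By Lemma A.3(ii), the resulting values of $v_t$ differ by at most $\omega$ if $K$ is large and the two profiles $\lambda^{k_0}$ are sufficiently close within a fixed multiple of $q$ from the origin. By the same lemma and the uniform continuity of $\alpha_\omega$, this follows from a condition of the same form on $\lambda^{k_0-1}$. After $k_0$ such steps we reach $\lambda^0$, for which the two profiles agree. Thus a sufficiently large $K$, independent of $q$, has the required property. $\square$

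### A.3. State evolution

In this subsection all parameters are fixed, and $n=(K+2)q+1$ is the dimension of the vectors in (6). We run the iteration on surrogate innovations $\tilde\zeta_j=\varphi(g_j)$, where the $g_j$ are i.i.d. standard normal. The function $\varphi$ is smooth, with bounded first and second derivatives. It is chosen so that Lemma A.2 applies to $\tilde\zeta_0$, and the $f_s$ are those of that lemma.

Consider sequences of random $n\times n$ matrices whose operator norms are bounded by a constant independent of $q$. Call such a sequence $X$

- *null* if $\mathcal E\sum_{j,l}X_{jl}^2=o(n)$;
- *flat* if $\mathcal E\sum_{j,l}X_{jl}^4=o(n)$.

Null matrices are flat. Multiplication by a bounded matrix preserves nullity, and multiplication by a bounded diagonal matrix preserves flatness. The diagonal part of a flat matrix is null.

Put $B_k=H_kT$. Then
$$
B_kD_kB_k+\delta H_kH_k^\top=B_k,\qquad\|B_k\|\le J,\qquad\|H_k\|^2\le J/\delta. \tag{20}
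$$
Let $\mathcal M$ be the algebra of matrix sequences generated by $H_k$, $H_k^\top$ and $B_k$, for $k\le k_0$, and by all bounded nonrandom diagonal matrices.

**Lemma A.6.** *If $M\in\mathcal M$, then $M-\mathcal E\operatorname{diag}(M)$ is flat.*

*Proof.* Consider the norms $\|X\|_r=(n^{-1}\mathcal E\operatorname{tr}|X|^r)^{1/r}$. By (11), $\|T\|_r$ is bounded for each $r$. By (12) and (13) with $c=1/(4r)$, each $(TD_kT^\top+\delta I)^{-1}$ can be approximated in $\|\cdot\|_r$ by a polynomial in $TD_kT^\top$, uniformly in $q$. By Hölder's inequality for these norms, $M$ is therefore within any prescribed $\|\cdot\|_2$-distance $\tau$ of a linear combination $M_1$ of words. The number, lengths and coefficients of these words are bounded in $q$.

Write $X=M-\mathcal E\operatorname{diag}(M)=X_1+X_2$, where $X_1=M_1-\mathcal E\operatorname{diag}(M_1)$ and $\|X_2\|_2\le2\tau$. By (11) and Gaussian hypercontractivity, each entry of $X_1$ has fourth moment $O(q^{-2})$. Moreover,
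$$
X_{jl}^4\le16(X_1)_{jl}^4+4\|X\|^2(X_2)_{jl}^2 .
$$
Sum over $j,l$, and let first $q\to\infty$ and then $\tau\to0$. $\square$

Let $\xi$ be a standard normal vector, of any dimension, that is independent of $a$. Put $\xi^\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. For Lipschitz functions $u,v$ we use the standard relations
$$
\operatorname{Cov}(u(\xi),v(\xi))=\int_0^1\mathbb E\langle\nabla u(\xi^\rho),\nabla v(\xi)\rangle\,d\rho,\qquad
\mathbb E(u-\mathbb Eu)^4\le c\,\mathbb E|\nabla u|^4. \tag{21}
$$

A *Lipschitz diagonal* is a matrix $F=\operatorname{diag}(d(\xi))$ with bounded entries, such that $d$ is Lipschitz for the Euclidean norms. The map $d$ may depend on $a$, but both bounds must be uniform in $a$ and $q$. We call $F$ *centered* if $\mathbb EF$ is null. The next lemma is a form of asymptotic freeness over the diagonal; compare Au et al. (2021). It requires no independence among the diagonal entries.

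**Lemma A.7.** *Let $M_0,\dots,M_m$ be flat matrices that depend only on $a$. Let $F_0,\dots,F_m$ be centered Lipschitz diagonals, and let $F_*$ be any Lipschitz diagonal. Then*
$$
X=M_0F_1M_1\cdots F_mM_m
$$
*is flat, and $\mathbb E[F_0XF_*]$ is null.*

*Proof.* Subtracting $\mathbb EF_r$ from $F_r$ changes the products by null matrices. We may therefore assume $\mathbb EF_r=0$ for $0\le r\le m$. Write $F_r=\operatorname{diag}(d_r)$ and $F_*=\operatorname{diag}(d_*)$, and let $\circ$ denote the entrywise product. We use induction on $m$.

For $1\le r\le m$, write $X=P_rF_rQ_r$. By induction, $P_r$ is flat. We have
$$
\nabla X_{jl}=\sum_r\sum_i(P_r)_{ji}(Q_r)_{il}\nabla d_{r,i}.
$$
Each Jacobian $\nabla d_r$ has bounded operator norm. Hence
$$
|\nabla X_{jl}|^2\le c\sum_r\big[(P_r\circ P_r)(Q_r\circ Q_r)\big]_{jl}.
$$
Since $\|Q_r\circ Q_r\|\le\|Q_r\|^2$, the inequality in (21) gives
$$
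\mathbb E\sum_{j,l}(X_{jl}-\mathbb EX_{jl})^4\le c\sum_r\mathbb E\sum_{j,i}(P_r)_{ji}^4 .
$$
Thus $X-\mathbb EX$ is flat. If $m\ge1$, then $\mathbb EX=M_0\mathbb E[F_1Q_1]$ is null by induction. If $m=0$, then $X=M_0$. In either case, $X$ is flat.

Next, the $(j,l)$ entry of $\mathbb E[F_0XF_*]$ is $\operatorname{Cov}(d_{0,j},X_{jl}d_{*,l})$. The identity in (21) gives
$$
\mathbb E[F_0XF_*]=\int_0^1\mathbb E\Big[\sum_{r=1}^m(\Gamma_r\circ P_r)Q_rF_*+\Gamma_*\circ X\Big]d\rho,
$$
where $\Gamma_r=\nabla d_0(\xi^\rho)\nabla d_r(\xi)^\top$, and likewise for $\Gamma_*$. A bounded matrix $\Gamma$ satisfies $\sum_{j,l}\Gamma_{jl}^4=O(n)$. By the Cauchy–Schwarz inequality, its entrywise product with a flat matrix is null. This proves the second claim. $\square$

**Proposition A.8.** *Run (6) on $Y=T\tilde\zeta+\sqrt\delta N$, and put $e^k=\tilde\zeta-x^k$. For each $k\le k_0$,*
$$
\mathcal E|\mathbb Ee^k|^2=o(n),\qquad\operatorname{Cov}(e^k)-D_k\ \text{ is null},\qquad\operatorname{Cov}(e^k,N)\ \text{ is null}. \tag{22}
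$$

*Proof.* Put $M_k=\Omega_kB_k-\bar S_k$ and $R_k=\sqrt\delta\,\Omega_kH_k$. Then (6) becomes
$$
w^k=M_ke^k+R_kN,\qquad z_j^k=s_j^k\varphi(g_j)+w_j^k,\qquad e_j^{k+1}=\varphi(g_j)-f_{s_j^k}(z_j^k).
$$
By (20), all these vectors are Lipschitz functions of $\xi=(g,N)$, with bounded constants.

The Sherman–Morrison formula gives $(B_k)_{jj}=S_j/(1+S_j/\lambda_j^k)$, where $S_j$ is computed at $\lambda^k$. By Lemma A.3(i), the diagonal part of $M_k$ is therefore null. Also, $\mathcal ER_k=0$, because $R_k$ is odd in $a$. By Lemma A.6, both $M_k$ and $R_k$ are flat.

For $\rho\in[0,1]$, let $Z_j^k$ be the vector formed by $(g_j,w_j^0,\dots,w_j^k)$, evaluated at both $\xi$ and $\xi^\rho$. Along with (22) we prove the following statement.

> $(\mathrm G_k)$ For every $\rho$ there are nonrandom covariance matrices $\Sigma_j$ such that
> $$n^{-1}\sum_j\mathcal E\,W_2^2\big(\mathcal L(Z_j^k\mid a),N(0,\Sigma_j)\big)\to0.$$
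> In the same sense, for $l\le k$ the law of $(g_j,w_j^l)$ is asymptotically $N(0,\operatorname{diag}(1,s_j^l))$.

Statement $(\mathrm G_{-1})$ is trivial, and so is (22) for $k=0$. Assume $(\mathrm G_{k-1})$, and assume (22) up to index $k$. We prove $(\mathrm G_k)$, and then (22) for $k+1$.

*Step 1: products.* Fix $\rho$. Let $\mathcal D$ be the algebra of matrices $\operatorname{diag}(\psi_j(Z_j^{k-1}))$, where the $\psi_j$ are nonrandom, uniformly bounded and uniformly Lipschitz. Its elements are Lipschitz diagonals in $(\xi,\xi')$. By $(\mathrm G_{k-1})$, the matrix $F-\mathcal EF$ is centered for every $F\in\mathcal D$.

A *chain* is a product $X$ as in Lemma A.7, with flat factors from $\mathcal M$ and centered factors from $\mathcal D$. We claim:

> $(*)$ If $X,X'$ are chains and $F\in\mathcal D$, then $XFX'$ is a finite sum of nonrandom diagonal matrices, chains, and chains multiplied on one side by an element of $\mathcal D$.

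Indeed, $X(F-\mathcal EF)X'$ is a chain. In $X(\mathcal EF)X'$, apply Lemma A.6 to the product of the last factor of $X$, the matrix $\mathcal EF$, and the first factor of $X'$. This product is a flat element of $\mathcal M$ plus a nonrandom diagonal matrix $\Delta$. The flat part gives a chain. If $X$ or $X'$ has only one factor, the term with $\Delta$ already has one of the stated forms. Otherwise it consists of two shorter chains with an element of $\mathcal D$ between them. Induction on the total length proves $(*)$.

*Step 2: Jacobians.* Define
$$
F_l=\operatorname{diag}\big(f'_{s_j^l}(z_j^l)\big),\qquad\Phi_0=\operatorname{diag}(\varphi'(g_j)),\qquad\Phi_{l+1}=(I-\bar S_lF_l)\Phi_0 .
$$
Splitting the Jacobians into their $g$- and $N$-blocks, we have
$$
\nabla w^l=M_l\nabla e^l+[0,R_l],\qquad\nabla e^{l+1}=[\Phi_{l+1},0]-F_l\nabla w^l,\qquad\nabla e^0=[\Phi_0,0]. \tag{23}
$$
By (9) and $(\mathrm G_{k-1})$, the matrices $F_0,\dots,F_{k-1}$ are centered elements of $\mathcal D$. Iterating (23) shows, for $l\le k$, that $\nabla_Nw^l$ is a sum of chains. It also shows that $\nabla_gw^l$ is a sum of terms $X\Phi_r$, with $X$ a chain and $\Phi_r\in\mathcal D$. In particular, $\nabla_gw^l$ is flat. For $l,l'\le k$, the matrix
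$$
\nabla w^l(\xi)\,\nabla w^{l'}(\xi^\rho)^\top \tag{24}
$$
has the form described in $(*)$. By Lemma A.7, it is a nonrandom diagonal matrix plus a flat matrix.

*Step 3: normal approximation.* We use the Gaussian interpolation argument of Chatterjee (2009) and Nourdin and Peccati (2012). Regard $Z=Z_j^k$ as a function of $\Xi=(\xi,\xi')$. Put
$$
\Gamma_j^\sigma=\nabla Z(\Xi^\sigma)\nabla Z(\Xi)^\top,\qquad\Sigma_j=\int_0^1\mathcal E\Gamma_j^\sigma\,d\sigma=\mathcal E\operatorname{Cov}(Z).
$$
Let $Z^*\sim N(0,\Sigma_j)$ be independent of $Z$. Differentiate $\mathbb E\psi(\sqrt t(Z-\mathbb EZ)+\sqrt{1-t}Z^*)$ in $t$ and use (21). For smooth $\psi$ with bounded second derivatives, this gives
$$
|\mathbb E\psi(Z-\mathbb EZ)-\mathbb E\psi(Z^*)|\le c\,\|\nabla^2\psi\|_\infty\int_0^1\mathbb E\|\Gamma_j^\sigma-\mathcal E\Gamma_j^\sigma\|\,d\sigma. \tag{25}
$$
Up to a factor $1$ or $\rho$, each nonconstant entry of $\Gamma_j^\sigma$ is the $(j,j)$ entry of some $\nabla_gw^l$, or of a matrix (24) with correlation $\sigma$ or $\sigma\rho$. By Step 2 and dominated convergence, the right side of (25) tends to zero after averaging over $j$ and $a$.

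The vectors $Z-\mathbb EZ$ have fixed dimension and, by (21), bounded fourth moments. The convergence therefore also holds in $W_2^2$. Moreover, $\mathcal E|\mathbb Ew^l|^2=o(n)$ by (22). This proves the first assertion of $(\mathrm G_k)$.

For the second, note that $\operatorname{Cov}(g_j,w_j^k)=\mathbb E(\nabla_gw^k)_{jj}$ tends to zero on average. By (22) and (20), the matrix $\operatorname{Cov}(w^k)$ equals, up to a null matrix,
$$
M_kD_kM_k^\top+R_kR_k^\top=\Omega_kB_k\Omega_k-\Omega_kB_kD_k\bar S_k-\bar S_kD_kB_k\Omega_k+\bar S_k^2D_k .
$$
The diagonal part of $\Omega_kB_k$ is $\bar S_k$, up to a null matrix. The diagonal part of the right side is therefore $\bar S_k\Omega_k-\bar S_k^2D_k=\bar S_k$, again up to a null matrix. This completes the proof of $(\mathrm G_k)$.

*Step 4: the next error.* By $(\mathrm G_k)$ and (9), the matrix $F_k$ is centered, $\mathcal E|\mathbb Ee^{k+1}|^2=o(n)$, and the diagonal part of $\operatorname{Cov}(e^{k+1})-D_{k+1}$ is null.

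By (21), $\operatorname{Cov}(e^{k+1})$ is the integral over $\rho$ of $\mathbb E[\nabla e^{k+1}(\xi)\nabla e^{k+1}(\xi^\rho)^\top]$. Mark evaluation at $\xi^\rho$ by a tilde. By (23), the matrix inside this expectation is
$$
\Phi_{k+1}\tilde\Phi_{k+1}-F_k\nabla_gw^k\,\tilde\Phi_{k+1}-\Phi_{k+1}(\nabla_g\tilde w^k)^\top\tilde F_k+F_k\nabla w^k(\nabla\tilde w^k)^\top\tilde F_k .
$$
Expand it using Step 2 and $(*)$. Each term is either diagonal, or is a chain between two Lipschitz diagonals of which at least one is centered. By Lemma A.7 and its transpose, the terms of the second kind have null expectation. Hence the off-diagonal part of $\operatorname{Cov}(e^{k+1})$ is null.

Finally, $\operatorname{Cov}(e^{k+1},N)=-\mathbb E[F_k\nabla_Nw^k]$ is null by Lemma A.7. $\square$

### A.4. Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Fix $\eta,\omega,\vartheta$, and take $\delta,\kappa,k_0,K$ from Proposition A.5. Part (i) follows from the construction.

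Let $0<\varrho\le\varrho_0$. Choose $\varphi$ as in Section A.3, and couple the innovations coordinatewise so that $\mathbb E(\zeta_j-\tilde\zeta_j)^2\le\varrho^2$. This is possible because the standardized variables $\varphi(g_0)$ are $W_2$-dense among innovation laws. Use the functions $f_s$ belonging to $\tilde\zeta_0$.

By (20), Lemma A.2 and the bound $\|\bar A\|\le\vartheta^{-1/2}$, the map $Y\mapsto\bar A\hat x$ is Lipschitz. Its constant does not depend on $q$, $a$ or $\varrho$. The map receives $Kq$ observations, and the risk is an average over $b$ output coordinates. Since $Kq/b$ is bounded, part (iii) follows.

For part (ii), put $[u]=(\mathbb E|u|^2/b)^{1/2}$ for random vectors $u\in\mathbb R^b$. Let $\tilde x$ be the value of $\hat x$ computed from the surrogate innovations. The root mean squared error of $\hat y_0$ is
$$
[A_b\epsilon-\bar A\hat x]\le[A_b(\epsilon-\tilde\zeta)]+[(A_b-\bar A)\tilde\zeta]+[\bar A(\tilde x-\hat x)]+[\bar A(\tilde\zeta-\tilde x)]. \tag{26}
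$$
We bound the four terms, using that $|a|\to1$ in $\nu_q$-probability.

The first term is at most $|a|\big(\{\mathbb E(\epsilon_0-\zeta_0)^2\}^{1/2}+\varrho\big)$. The square of the second is at most $\vartheta^2b^{-1}\operatorname{tr}(A_bA_b^\top)^3$, which is at most $15\vartheta^2+o_P(1)$ by (11). By the Lipschitz property, the third is at most $c|a|\varrho$, where $c$ does not depend on $q$ or $\varrho$.

For the fourth term, omit the index $k_0$ and write
$$
\tilde\zeta-\tilde x=(I-DB)e-\sqrt\delta\,DHN .
$$
By Proposition A.8 and (20), the squared norm of its mean is $o_P(n)$. Its covariance equals $D-DBD=C$, up to a null matrix. Since $\bar A$ is bounded and $\bar A^\top\bar A\le A_b^\top A_b$,
$$
[\bar A(\tilde\zeta-\tilde x)]^2\le\frac1b\operatorname{tr}(A_bCA_b^\top)+o_P(1)\le\frac1b\sum_{t=b}^{2b-1}V_t+o_P(1).
$$
By Lemma A.3(i) and Proposition A.5, this is at most $e^{-\gamma+7\omega}\mathcal N(\zeta)+2\omega+o_P(1)$.

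Now choose $\eta,\omega,\vartheta$ small, and then choose $\varrho$ small. Since $\mathcal N(\zeta)\to\mathcal N(\epsilon)$ as $\eta\to0$, the square of (26) is at most $e^{-\gamma}\mathcal N(\epsilon)+\tau$ with $\nu_q$-probability tending to one. $\square$

*Proof of Theorem 3.1(i).* For rational $r>0$, let $\mathcal O_r$ be the set of innovation laws with $e^{-\gamma}\mathcal N<r$. Fix a law in $\mathcal O_r$. Theorem 3.2 provides an integer $K'$, sets $\mathbb A_q\subseteq\{|a|\le2\}$ with $\nu_q(\mathbb A_q)\to1$, and an open $W_2$-ball around this law, such that $\mathcal R_N(K'q)<r$ for all $a\in\mathbb A_q$ and all innovation laws in the ball.

The space of innovation laws is separable, so countably many of these balls cover $\mathcal O_r$. Taking all rational $r$ gives countably many sequences $(\mathbb A_q)$. Let $\mathbb U_q$ be the intersection of the first $i(q)$ of these sets with the set $\{|\mathcal R_L(\infty)-e^{-\gamma}|\le1/i(q)\}$. By (7), we have $\nu_q(\mathbb U_q)\to1$ if $i(q)\to\infty$ slowly enough.

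If $p/q\to\infty$, then for every innovation law
$$
\limsup_{q\to\infty}\ \sup_{a\in\mathbb U_q}\mathcal R_N(p)\le e^{-\gamma}\mathcal N(\epsilon).
$$
The matching lower bound follows from $\mathcal R_N(p)\ge\mathcal R_N(\infty)$ and (2). The statement about $\mathcal R_L(p)$ is the special case of Gaussian innovations, for which $\mathcal R_N(p)=\mathcal R_L(p)$. $\square$

*Proof of Theorem 3.1(ii).* Put $n=2p=o(q)$, and write $(y_1,\dots,y_n)^\top=T\epsilon$, where $T$ is now an $n\times(n+q)$ matrix. The chain rule gives
$$
\tfrac12\log\big(2\pi e\,\mathcal R_N(p)\big)\ge h(y_0\mid y_{-1},\dots,y_{-p})\ge\frac{h(T\epsilon)}p-\tfrac12\log(2\pi e|a|^2).
$$
Since $\mathcal R_N(p)\le\mathcal R_L(p)\le|a|^2$, it suffices to show that $h(T\epsilon)\ge\frac n2\log(2\pi e)-o_P(n)$. With $O=(TT^\top)^{-1/2}T$, we have
$$
h(T\epsilon)=h(O\epsilon)+\tfrac12\log\det TT^\top .
$$

By (11), $\mathcal E\|TT^\top-I\|_{\mathrm{HS}}^2=O(n^2/q)=o(n)$. Jensen's inequality, applied to each eigenvector of the Toeplitz matrix $TT^\top$, gives
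$$
n^{-1}\mathcal E\operatorname{tr}(TT^\top)^{-1/4}\le\mathcal E\int|\hat a|^{-1/2}=O(1).
$$
The logarithms of the eigenvalues are thus uniformly integrable, and $\log\det TT^\top=o_P(n)$.

Next we show that $W_2^2(O\epsilon,N(0,I_n))=o_P(n)$. The rows of $O$ are orthonormal, so by approximation we may assume that $\epsilon_j=\varphi(g_j)$ with $\varphi$ Lipschitz. We may also replace $O$ by $T$, because $\|O-T\|_{\mathrm{HS}}\le\|TT^\top-I\|_{\mathrm{HS}}$. By (21), there are i.i.d. bounded variables $\chi_j$ of mean one, with $\chi_j$ a function of $g_j$, such that $\mathbb E[\epsilon_j\psi(\epsilon_j)]=\mathbb E[\chi_j\psi'(\epsilon_j)]$. Hence $T\operatorname{diag}(\chi_j)T^\top$ is a Stein kernel for $T\epsilon$. The bound of $W_2$ by the Stein discrepancy (Ledoux, Nourdin and Peccati, 2015) gives
$$
W_2^2(T\epsilon,N(0,I_n))\le\mathbb E\|T\operatorname{diag}(\chi_j)T^\top-I\|_{\mathrm{HS}}^2=\|TT^\top-I\|_{\mathrm{HS}}^2+\operatorname{Var}(\chi_0)\sum_j|T_j|^4 .
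$$
The last sum has expectation at most $3(n+q)n^2/(q+1)^2=o(n)$, as required.

Return to the original innovation law, and let $N\sim N(0,I_n)$ be independent of $\epsilon$. The HWI inequality of Otto and Villani (2000) states that $h(X')\le h(X)+\mathcal I(X)^{1/2}W_2(X,X')$, where $\mathcal I$ is the total Fisher information. Since $\mathcal I(O\epsilon+\eta N)\le n/\eta^2$, we obtain, for each fixed $\eta>0$,
$$
h(O\epsilon+\eta N)\ge\tfrac n2\log(2\pi e)-o_P(n).
$$
The score of an orthogonal projection is the conditional expectation of the projected score. Hence $\mathcal I(O\epsilon+\sqrt tN)\le n\,\mathcal I(\epsilon_0+\sqrt tG)$ for all $t>0$. De Bruijn's identity then gives
$$
h(O\epsilon+\eta N)-h(O\epsilon)\le n\{h(\epsilon_0+\eta G)-h(\epsilon_0)\}.
$$
As $h(\epsilon_0)$ is finite, the expression in braces tends to zero with $\eta$. $\square$

*Proof of Corollary 3.3.* The expected divergence equals
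$$
\frac{\mathbb E(y_0-\hat y_0)^2}{2v}+\tfrac12\log(2\pi v)-h(y_0\mid y_{-1},y_{-2},\dots).
$$
By Theorem 3.2(ii) and (2), with $\nu_q$-probability tending to one this is at most
$$
\frac{\tau}{2v}+\frac12\log\frac{e^{-\gamma}}{\mathcal R_L(\infty)} .
$$
Now use (7). $\square$
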